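\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Direct solution of piecewise linear systems of bounded treewidth in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:}
{\em
The absolute value equation (AVE)
$$z-S|z|=\hat c$$
becomes linear once the signs of $z\in\R^n$ are known. A theorem of Radons lists conditions on $S$ under which a largest entry of $\hat c$ reveals one of these signs. We improve on it in three ways.

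First, if $\rho(|S|)<1$ and $S$ has bounded bandwidth, or merely bounded treewidth, then all signs and the exact solution can be found with $n\,2^{O(\sqrt{\log n})}$ operations. The bound is deterministic and does not depend on the numerical data. It extends to systems in which arbitrary univariate piecewise linear functions replace the modulus. Second, tridiagonal and Hessenberg systems need no norm constraint: unique solvability for all $\hat c$ suffices for a direct solution in $O(n^2)$ and $O(n^3)$ operations, respectively. Third, we characterize the entrywise bounds on $|S|$ under which the largest-entry rule is correct. In the symmetric tridiagonal case the sharp norm bound for this rule is $3/5$, which corrects the published value $1$.
}

\medskip
\textbf{Keywords} Absolute value equation; Piecewise linear system; Signed Gaussian elimination; Band matrix; Treewidth

\medskip
\textbf{MSC 2020} 65H10, \quad 65Y20, \quad 90C33

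\section{Introduction and notation}

We write $[n]=\{1,\dots,n\}$, $\one$ for the vector of ones, $e_i$ for the unit vectors and $\rho$ for the spectral radius. The function $\sign$ takes values in $\{-1,0,1\}$. Moduli and inequalities are read entry by entry, and diagonal dominance refers to rows. As in \cite{Rad16}, an \emph{operation} is an exact arithmetic operation, a comparison or a memory access.

For a real $n\times n$ matrix $S$ and $\hat c\in\R^n$, the \emph{absolute value equation} (AVE) is
\begin{equation}\label{ave}
z-S|z|=\hat c .
\end{equation}
It goes back to Rohn \cite{Roh89} and is equivalent to the linear complementarity problem (LCP); see \cite{HMH24} for a survey. Given a solution $z$, put
$$C_{\max}=\{i:|\hat c_i|=\|\hat c\|_\infty\},\qquad
\Sigma_{\ne}=\{i:\sign z_i\ne\sign\hat c_i\}.$$
The main theorem of Radons \cite[Thm.~3.1]{Rad16} asserts $C_{\max}\cap\Sigma_{\ne}=\emptyset$ in each of the following cases:
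\begin{itemize}
\item[(R1)] $\|S\|_\infty<1/2$;
\item[(R2)] $\|S\|_\infty\le1/2$ and $S$ is irreducible;
\item[(R3)] $\|S\|_\infty\le2/3$ and $S$ is strictly diagonally dominant;
\item[(R4)] $\|S\|_\infty<1$ and $S$ is tridiagonal.
\end{itemize}
His \emph{signed Gaussian elimination} (SGE) eliminates an unknown with index in $C_{\max}$ and repeats. Radons and Rump \cite[Thm.~3.1]{RR22} restate the theorem, with $|S|$ symmetric in (R4).

Both papers state that the SGE on a band matrix costs about as much as sorting. There are two obstacles to this. Case (R4) fails, even for symmetric $S$; see Section~\ref{sec:sharp}. Moreover, the elimination order is dictated by $\hat c$ and can destroy a band with more than three diagonals. For instance, eliminating the even-numbered unknowns of a generic pentadiagonal system leaves a dense matrix.

Other methods reach further, at a higher price. For $\rho(|S|)<1$ the AVE is known to be solvable in time polynomial in its encoding length; see \cite{ZH21} and \cite[Sec.~2.4.2]{HMH24}. Chen and Xia \cite{CX26} recently showed that $n\,2^{1+4r/(1-r)^2}$ sign flips suffice if $\|S\|_\infty\le r<1$. With one band solve per flip this gives a quadratic bound, whose constant is unbounded as $r\to1$. Interior point methods can exploit small treewidth \cite{DLY21}, but their operation counts depend on the data and on the accuracy. G\"artner and Sprecher \cite{GS12} solve LCPs with Hessenberg $P$-matrices in polynomial time. However, the LCP matrix $(I-S)^{-1}(I+S)$ of a tridiagonal AVE is dense in general. We know of no earlier subquadratic exact solver for pentadiagonal AVEs with $\|S\|_\infty<1$.

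Our method applies to all \emph{separable systems}
\begin{equation}\label{sep}
z_i=\hat c_i+\sum_{j:\,(i,j)\in E}f_{ij}(z_j),\qquad i\in[n].
\end{equation}
Here $E\subseteq[n]^2$, and each \emph{term} $f_{ij}:\R\to\R$ is continuous and piecewise linear, given by the ordered list of its breakpoints and affine pieces. It need not be monotone or convex. The \emph{slope matrix} $L$ has as entry $\ell_{ij}$ the largest modulus of a slope of $f_{ij}$, and zeros outside $E$. The \emph{graph} of the system has vertex set $[n]$ and the edges $\{i,j\}$ with $i\ne j$ and $(i,j)\in E$. The AVE is the case $f_{ij}=s_{ij}|\cdot|$, $L=|S|$.

Our starting point is to average each term over two shifted arguments.

\begin{proposition}\label{path}
Let $\gamma=\|L\|_\infty<1$. For each $t\ge0$ the system
\begin{equation}\label{hom}
z_i=\hat c_i+\sum_{j:\,(i,j)\in E}\frac{f_{ij}(z_j-t)+f_{ij}(z_j+t)}2,\qquad i\in[n],
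\end{equation}
has a unique solution $z(t)$, and $\|z(t)-z(t')\|_\infty\le\gamma|t-t'|$.
\end{proposition}

\begin{proof}
We have $|a-b|+|a+b|=2\max(|a|,|b|)$. So if $f,g$ are $\ell$-Lipschitz, then $F(x,t)=\frac12(f(x-t)+g(x+t))$ satisfies
\begin{equation}\label{lip}
|F(x,t)-F(x',t')|\le\ell\max(|x-x'|,|t-t'|).
\end{equation}
Hence the right side of \eqref{hom} is a contraction in $z$. The distance $\delta=\|z(t)-z(t')\|_\infty$ obeys $\delta\le\gamma\max(\delta,|t-t'|)$, and therefore $\delta\le\gamma|t-t'|$.
\end{proof}

As $t$ decreases to $0$, the intervals $(z_j(t)-t,\,z_j(t)+t)$ are thus nested and shrink to the solution of \eqref{sep}. A breakpoint that has left its interval never returns, and we then know on which side of it $z_j$ lies. For the AVE this is the sign of $z_j$. The difficulty is to find the next such breakpoint without looking at the whole system. Three facts make this possible:
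\begin{itemize}
\item In a graph of bounded treewidth, large subsystems depend on the rest only through a bounded number of unknowns.
\item By Proposition~\ref{path}, these unknowns and $t$ move monotonically in a suitable partial order.
\item A monotone path in a complicated polyhedron can be covered online by a few simple polyhedra inside it (Lemma~\ref{zone}).
\end{itemize}
Parametric paths on which no pivot is reversed were used for LCPs by Pang and Chandrasekaran \cite{PC85}. We also borrow nested dissection \cite{Geo73}, the certificates of kinetic data structures \cite{BGH99}, the safe zones of distributed monitoring \cite{KSSL12}, and $\varepsilon$-nets \cite{HW87}.

Section~\ref{sec:rho} collects facts on unique solvability. Section~\ref{sec:main} states the main theorem and proves its second and third parts. Section~\ref{sec:alg} proves the first part, and Section~\ref{sec:sharp} discusses the hypotheses.

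\section{Sign-real spectral radius}\label{sec:rho}

The \emph{sign-real spectral radius} $\rho_0^s(S)$ is the largest modulus of a real eigenvalue of $\Sigma S$, where $\Sigma$ ranges over the diagonal matrices with diagonal entries $\pm1$. It is at most $\rho(|S|)$ and at most $\|S\|_2$. The following theorem is due to Rohn and Rump \cite{Roh89,Rum97}; see \cite[Thm.~2.1]{Rad16} for this form.

\begin{theorem}\label{unique}
The following are equivalent:
\begin{enumerate}
\item $\rho_0^s(S)<1$.
\item Equation \eqref{ave} has exactly one solution for every $\hat c$.
\item $\det(I-SD)>0$ for every real diagonal $D$ with $|D|\le I$.
\end{enumerate}
\end{theorem}

Putting zeros into $D$ shows that these properties pass to principal submatrices. They also survive the elimination step of \cite{Rad16}, which we state for the first unknown.

\begin{lemma}\label{elim}
Let $\rho_0^s(S)<1$, let $z$ solve \eqref{ave}, and let $z_1=\sigma|z_1|$ with $\sigma=\pm1$. Then $\sigma\ne s_{11}$, and $(z_2,\dots,z_n)$ solves the AVE with data
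\begin{equation}\label{step}
\bar s_{ij}=s_{ij}+\frac{s_{i1}s_{1j}}{\sigma-s_{11}},\qquad
\bar c_i=\hat c_i+\frac{s_{i1}\hat c_1}{\sigma-s_{11}}\qquad(i,j>1).
\end{equation}
Moreover $\rho_0^s(\bar S)<1$. If $\|S\|_\infty<1$, then $\|\bar S\|_\infty\le\|S\|_\infty$.
\end{lemma}

\begin{proof}
Theorem~\ref{unique} gives $1-\sigma s_{11}>0$. The first row reads $(\sigma-s_{11})|z_1|=\hat c_1+\sum_{j>1}s_{1j}|z_j|$, and substitution yields \eqref{step}. For $D=\operatorname{diag}(\sigma,\bar D)$, Schur's formula gives
$$\det(I-SD)=(1-\sigma s_{11})\det(I-\bar S\bar D),$$
so $\rho_0^s(\bar S)<1$. The last claim follows from $\sum_{j>1}|s_{1j}|\le|\sigma-s_{11}|$.
\end{proof}

We also need a standard rescaling.

\begin{lemma}\label{scale}
Let $\rho(L)<1$ and $y=(I-L)^{-1}\one$. The substitution $z_i=y_iz_i'$ turns \eqref{sep} into a separable system with the same graph, the same number of breakpoints, and a slope matrix $L'$ with $\|L'\|_\infty<1$.
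\end{lemma}

\begin{proof}
The Neumann series gives $y\ge\one$. The new terms are $f_{ij}(y_j\,\cdot)/y_i$, so row $i$ of $L'$ sums to $(Ly)_i/y_i=1-1/y_i$.
\end{proof}

\section{Main theorem}\label{sec:main}

A \emph{tree decomposition} of a graph is a tree whose nodes carry vertex sets, called bags. Every edge must lie in some bag, and the bags containing a given vertex must form a nonempty subtree. The graph has \emph{treewidth} at most $w$ if it has such a decomposition with bags of size at most $w+1$. This includes all band matrices with $s_{ij}=0$ for $|i-j|\le w$ excepted, that is, with $s_{ij}=0$ whenever $|i-j|>w$.

\begin{theorem}\label{main}\leavevmode
\begin{enumerate}
\item Fix $w$. Suppose that \eqref{sep} has $\rho(L)<1$ and a graph of treewidth at most $w$. Let $N$ be $n$ plus the total number of breakpoints. Then a deterministic algorithm computes the exact solution with
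$$N\cdot2^{O(\sqrt{\log n})}$$
operations, where the implied constants depend only on $w$. In particular, an AVE of treewidth at most $w$ with $\rho(|S|)<1$ is solved with $n^{1+o(1)}$ operations.

\item Let $\rho_0^s(S)<1$. Then \eqref{ave} can be solved with $O(n^2)$ operations if $S$ is tridiagonal, and with $O(n^3)$ operations if $S$ is Hessenberg.

\item For a nonnegative matrix $P$, the following are equivalent:
\begin{enumerate}
\item $C_{\max}\cap\Sigma_{\ne}=\emptyset$ whenever $|S|\le P$ and $z-S|z|=\hat c$;
\item $\rho(P)<1$ and $(I-P)^{-1}$ is strictly diagonally dominant.
\end{enumerate}
If they hold, the SGE is correct for all $S$ with $|S|\le P$ and all $\hat c$.
\end{enumerate}
\end{theorem}

A graph of treewidth at most $w$ has at most $wn$ edges, so $N=O(n)$ for the AVE in the first part. We begin with the two shorter proofs.

\subsection{Proof of 2.}

As in \cite{GS12}, we solve a nested sequence of principal subsystems. Here their solutions serve as sign tests.

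\begin{lemma}\label{test}
Let $\rho_0^s(S)<1$ and let $z$ solve \eqref{ave}. Let $(z_2',\dots,z_n')$ solve the AVE obtained by deleting the first row and column. Then
$$\sign z_1=\sign r,\qquad\text{where }r=\hat c_1+\sum_{j>1}s_{1j}|z_j'| .$$
\end{lemma}

\begin{proof}
With $z_1'=0$ we have $z'-S|z'|=\hat c-re_1$. There is a diagonal $D$ with $|D|\le I$ and $|z|-|z'|=D(z-z')$. Hence $(I-SD)(z-z')=re_1$. By Cramer's rule, $z_1$ is $r$ times the $(1,1)$ cofactor of $I-SD$, divided by $\det(I-SD)$. Both determinants are positive by Theorem~\ref{unique}.
\end{proof}

After reversing the indices if necessary, assume $s_{ij}=0$ for $i>j+1$. Let $T_m$ be the AVE formed by the rows and columns $m,\dots,n$. We solve $T_n,T_{n-1},\dots,T_1$ in turn and store the solutions.

To solve $T_m$, eliminate its unknowns in the natural order. When unknown $j$ is next, the reduced system agrees with $T_j$ except in its first row. This is clear for $j=m$. It persists because, by \eqref{step}, eliminating unknown $j$ changes only row $j+1$. Deleting the first row and column of the reduced system therefore leaves $T_{j+1}$, which is already solved (or empty). By Lemma~\ref{elim}, Lemma~\ref{test} applies to the reduced system and supplies the required sign. If $r=0$, either choice of $\sigma$ is correct.

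One test and one elimination step cost $O(n)$ operations. For tridiagonal $S$ they cost $O(1)$, since the first row has at most two nonzero entries. Including back substitution, $T_m$ thus costs $O(n^2)$ operations, or $O(n)$ in the tridiagonal case. Summing over $m$ proves the claim. \qed

\subsection{Proof of 3.}

The estimate in the next paragraph is the one behind the Hansen--Bliek--Rohn enclosure for interval systems; cf.\ \cite{Neu99}. When $\rho(P)<1$, write $M=(m_{ij})=(I-P)^{-1}\ge0$.

Assume (b). If $\hat c=0$, then $z=0$ by unique solvability. Otherwise suppose $i\in C_{\max}\cap\Sigma_{\ne}$. Then $z_i\hat c_i\le0$, so
$$|z_i|+|\hat c_i|=|z_i-\hat c_i|\le(P|z|)_i .$$
The other rows satisfy $|z_j|-|\hat c_j|\le(P|z|)_j$. Together, $(I-P)|z|\le|\hat c|-2|\hat c_i|e_i$. Multiplying by $M$ gives the contradiction
$$|z_i|\le\sum_{j\ne i}m_{ij}|\hat c_j|-m_{ii}|\hat c_i|<0 .$$

Now suppose that (b) fails. If $\rho(P)\ge1$, take $S=P/\rho(P)$ and a Perron vector $z\ge0$. Then $\hat c=0\ne z$, which violates (a). Otherwise $\mu=\sum_{j\ne i}m_{ij}/m_{ii}\ge1$ for some $i$. Put $\hat c_i=-\mu$, $\hat c_j=1$ for $j\ne i$, and $z=M\hat c$. Then $z_i=0$. The other entries form the vector $(I-P')^{-1}\one\ge0$, where $P'$ is $P$ without row and column $i$. So $z-P|z|=\hat c$ and $i\in C_{\max}\cap\Sigma_{\ne}$. In this case (a) fails for $S=P$ itself.

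It remains to show that (b) survives an elimination step. By \eqref{step}, $|\bar S|\le\bar P$, where $\bar p_{ij}=p_{ij}+p_{i1}p_{1j}/(1-p_{11})$. The matrix $I-\bar P$ is a Schur complement of $I-P$, so its inverse is a principal submatrix of $M$. This inverse is strictly diagonally dominant. It is also nonnegative, which implies $\rho(\bar P)<1$. By induction, all sign choices of the SGE are correct. \qed

\begin{remark}
Conditions (R1)--(R3) are special cases. Let $P=|S|$, $\gamma=\|P\|_\infty$ and $o_i=\sum_{j\ne i}p_{ij}$. From $(I-P)M=I$ we get
$$(1-p_{ii})(M\one)_i\le1+\frac{o_i}{1-\gamma},\qquad
(1-p_{ii})m_{ii}=1+\sum_{j\ne i}p_{ij}m_{ji}\ge1 .$$
Under (R1) or (R3) we have $o_i<1-\gamma$, so $(M\one)_i<2m_{ii}$. Under (R2) with $n\ge2$ we have $o_i\le1-\gamma$, and the second inequality is strict because $M>0$.
\end{remark}

\section{Signed Gaussian elimination on a tree}\label{sec:alg}

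This section proves Theorem~\ref{main}.1. All implied constants depend only on $w$.

\subsection{Preliminaries}

For fixed $w$, one can compute in time $O(n)$ a rooted binary tree decomposition with $O(n)$ nodes, depth $O(\log n)$, and bags of size at most $3w+3$ \cite{Bod96,BH98}. Consider a linear system with this graph whose principal minors are nonzero. It is solved with $O(n)$ operations by eliminating, from the leaves upwards, each unknown at its highest bag. So the rescaling of Lemma~\ref{scale} costs $O(N)$, and from now on $\gamma=\|L\|_\infty<1$.

\paragraph{States.}
Consider a term $f_{ij}$ with breakpoints $\beta_1<\dots<\beta_q$. Put $\beta_0=-\infty$ and $\beta_{q+1}=\infty$, so that piece number $a$ has domain $[\beta_a,\beta_{a+1}]\cap\R$. A \emph{state} selects two piece numbers $0\le a\le b\le q$ for every term. Let $f_{ij}^-$ and $f_{ij}^+$ be the pieces $a$ and $b$, extended affinely to $\R$. The state defines the linear system
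\begin{equation}\label{lin}
z_i=\hat c_i+\sum_{j:\,(i,j)\in E}F_{ij}(z_j,t),\qquad
F_{ij}(x,t)=\frac{f^-_{ij}(x-t)+f^+_{ij}(x+t)}2 .
\end{equation}
By \eqref{lip}, it has a unique solution $\tilde z(t)$, which is affine and $\gamma$-Lipschitz in $t$.

The state is \emph{valid at $t\ge0$} if, for every term, $z_j(t)-t$ lies in the domain of piece $a$ and $z_j(t)+t$ lies in that of piece $b$. Then $\tilde z(t)=z(t)$. Conversely, if $\tilde z(t)$ satisfies these inclusions, then it solves \eqref{hom} and the state is valid at $t$.

A term with $a<b$ has the two \emph{guards}
\begin{equation}\label{guard}
z_j-t<\beta_{a+1},\qquad z_j+t>\beta_b .
\end{equation}
A term with $a=b$ has none.

\begin{lemma}\label{valid}
Let a state be valid at $t$, and let $0\le\theta\le t$. If $(\tilde z(\theta),\theta)$ satisfies all guards at least weakly, then the state is valid at $\theta$.
\end{lemma}

\begin{proof}
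The Lipschitz bound gives
$$\beta_a\le\tilde z_j(t)-t\le\tilde z_j(\theta)-\theta\le\tilde z_j(\theta)+\theta\le\tilde z_j(t)+t\le\beta_{b+1}.$$
This suffices if $a=b$. If $a<b$, the guards supply the two missing inequalities.
\end{proof}

If a state is valid at $t$, all guards hold weakly at $(z(t),t)$. When the first guard of a term holds with equality, we may raise $a$ by one. When the second does, we may lower $b$ by one. We call either change a \emph{decision}. It keeps the state valid at $t$, since a breakpoint belongs to the domains of both adjacent pieces. A term admits at most $q$ decisions in total.

The \emph{initial state} has $a=0$ and $b=q$ for every term. Let $\beta^*\ge0$ bound the moduli of all breakpoints, and put
$$t_0=\frac{1+\beta^*+\|\tilde z(0)\|_\infty}{1-\gamma}.$$
Then $\|\tilde z(t_0)\|_\infty\le t_0-1-\beta^*$. So the initial state is valid at $t_0$, and all its guards hold strictly there.

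\paragraph{The tree.}
Let $h=\lceil\sqrt{\log_2n}\,\rceil+h_0$ and $k=2^h$, with a constant $h_0$ to be fixed below. Assign each term $(i,j)$ to a bag containing $i$ and $j$; the lower of their two highest bags will do. Keep the nodes whose depth is divisible by $h$, and merge every other node into its nearest kept ancestor. In the resulting tree each node comprises fewer than $k$ bags and has at most $k$ children. The depth is $H=O(\sqrt{\log n})$.

For a node $v$ of this tree we use the following sets.
\begin{itemize}
\item $E_v$ contains the terms assigned to the bags of $v$. The union of these sets over the subtree of $v$ is $\bar E_v$.
\item $I_v$ contains the indices that occur only in bags of the subtree of $v$.
\item $B_v$ contains the indices that occur both inside and outside this subtree.
\item $X_v=I_v\setminus\bigcup_uI_u$, where $u$ runs over the children of $v$.
\end{itemize}
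The bags containing an index are connected. Hence $B_v$ lies in the top bag of $v$ and, unless $v$ is the root, in the bag above it. In particular $|B_v|+1\le d:=3w+4$. The union of the bags of $v$ is $X_v\cup B_v$. So this set contains $B_u$ for every child $u$, and $|X_v|,|E_v|=O(k)$. Every term of a row in $I_v$ belongs to $\bar E_v$, and both indices of a term in $\bar E_v$ lie in $I_v\cup B_v$. At the root, $I_v=[n]$ and $B_v=\emptyset$.

Fix a state. For $p=(x,t)\in\R^{B_v}\times\R$, let $z^v(p)\in\R^{I_v\cup B_v}$ agree with $x$ on $B_v$ and solve the rows $I_v$ of \eqref{lin}. The argument of Proposition~\ref{path} shows that this vector exists, is unique, and satisfies
\begin{equation}\label{local}
\|z^v(p)-z^v(p')\|_\infty\le\|p-p'\|_\infty .
\end{equation}
The map $z^v$ is affine. For a child $u$ put $\pi_u(p)=(z^v(p)|_{B_u},t)$. By uniqueness, $z^u(\pi_u(p))$ is a restriction of $z^v(p)$.

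The \emph{table} of $v$ lists the affine functions $z^v_j$ for $j\in X_v$, and
$$g_i^v(p)=\sum_{j:\,(i,j)\in\bar E_v}F_{ij}(z_j^v(p),t)\qquad\text{for }i\in B_v .$$
It depends only on the state of the terms in $\bar E_v$. After the unknowns in the sets $I_u$ are eliminated, row $i\in X_v$ reads
$$z_i=\hat c_i+\sum_{j:\,(i,j)\in E_v}F_{ij}(z_j,t)+\sum_{u:\,i\in B_u}g_i^u(z|_{B_u},t).$$
This is a uniquely solvable linear system of order $O(k)$. For $i\in B_v$, the same two sums give $g_i^v$. So the table of $v$ is obtained from those of its children with $O(k^3)$ operations.

\paragraph{Regions.}
In $\R^{B_v}\times\R$ consider the cone $\mathcal C=\{(x,t):\|x\|_\infty\le t\}$, where the empty vector has norm $0$. Write $p\preceq p'$ if $p-p'\in\mathcal C$. Since $t$ decreases in the algorithm, $p'$ is the later point. By Proposition~\ref{path}, the points $p_v(t)=(z(t)|_{B_v},t)$ satisfy
\begin{equation}\label{mono}
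p_v(t)\preceq p_v(t')\qquad\text{for }t\ge t'\ge0 .
\end{equation}
A \emph{region} is a set $K\subseteq\{t>0\}$ that is given by finitely many strict linear inequalities and satisfies $K+\mathcal C\subseteq K$. The last condition says that $p\preceq p'\in K$ implies $p\in K$.

\begin{lemma}\label{zone}
Let $K$ be a region in dimension at most $d$, given by at most $m$ inequalities, $m\ge2$. Suppose that points $p_0\preceq p_1\preceq\cdots$ of $K$ are submitted one at a time. Each $p_s$ can be answered by a region $Z_s$ with $p_s\in Z_s\subseteq K$ such that the following holds.
\begin{enumerate}
\item $Z_s$ has $O((k\log m)^d)$ inequalities and is computed with $(km)^{O(1)}$ operations.
\item If $p_{s+1}\notin Z_s$ for all $s$, then the sequence has $O(1+\log m/\log k)$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
The closure $\overline K$ is given by the corresponding weak inequalities. The set $Q=\overline K\cap(p_0-\mathcal C)$ is bounded, because $t\ge0$ on $\overline K$. It is thus a polytope with at most $(m+2d)^d$ vertices, which we enumerate. For a nonempty set $U$ of vertices put
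$$Z(U)=\conv U+\inter\mathcal C .$$
This is an open subset of $\overline K$, and hence a subset of $K$. It is the interior of a pointed, full-dimensional polyhedron generated by $|U|$ points and at most $2^d$ rays. Each facet hyperplane is determined by at most $d$ generators. So $Z(U)$ is a region with $O(|U|^d)$ inequalities, and enumeration finds them in time polynomial in $|U|$.

Let $\mathcal U$ be the family of nonempty sets of at most $d+1$ vertices. Then $|\mathcal U|\le m^{O(1)}$. For any point $p$ define
$$\mathcal A(p)=\{U\in\mathcal U:p\in Z(U)\}.$$
As the $Z(U)$ are regions, $\mathcal A(p_0)\supseteq\mathcal A(p_1)\supseteq\cdots$. None of these sets is empty. Indeed, $K$ is open, so $p_s-(0,\varepsilon)\in Q$ for small $\varepsilon>0$. By Carath\'eodory's theorem this point lies in $\conv U$ for some $U\in\mathcal U$, and then $p_s\in Z(U)$.

Consider the arrangement of the $m^{O(1)}$ facet hyperplanes of all $Z(U)$ with $U\in\mathcal U$. The set $\mathcal A(p)$ is constant on each relatively open face. Since the dimension is bounded, $\mathcal A$ takes only $R\le m^{O(1)}$ values, and they can be listed with $m^{O(1)}$ operations \cite{EOS86}.

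Given $p_s$, call a value of $\mathcal A$ \emph{large} if it is a subset of $\mathcal A(p_s)$ with at least $|\mathcal A(p_s)|/k$ elements. For any nonempty collection of large sets, averaging gives an element of $\mathcal A(p_s)$ that lies in at least a $1/k$ fraction of them. Choose such an element, discard the large sets that contain it, and repeat. This yields a family $\mathcal H\subseteq\mathcal A(p_s)$ of size at most $1+k\ln R$ that meets every large set. We answer with
$$Z_s=Z\Big(\bigcup_{U\in\mathcal H}U\Big).$$
Since $\mathcal A(p_s)$ is itself large, $\mathcal H$ is nonempty and $p_s\in Z_s$. The union has $O(k\log m)$ elements, which proves the first claim.

If $p_{s+1}\notin Z_s$, then $\mathcal A(p_{s+1})$ is disjoint from $\mathcal H$ and so is not large. Thus $1\le|\mathcal A(p_{s+1})|<|\mathcal A(p_s)|/k$. This can happen at most $\log_k|\mathcal U|$ times.
\end{proof}

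We call the use of this procedure for one fixed region $K$ a \emph{run}.

\subsection{The algorithm}

Each node $v$ stores its table and a region $Z_v$, its \emph{zone}. The zone certifies that all guards in the subtree hold. Given the zones of the children of $v$, let $K_v$ be the set of all $p=(x,t)$ such that
\begin{itemize}
\item $t>0$;
\item $(z^v(p),t)$ satisfies the guards of the terms in $E_v$;
\item $\pi_u(p)\in Z_u$ for every child $u$.
\end{itemize}
These are strict linear inequalities, which can be written down from the table of $v$.

The set $K_v$ is a region. To see this, let $p=(x,t)\preceq p'=(x',t')\in K_v$. By \eqref{local}, $\|z^v(p)-z^v(p')\|_\infty\le t-t'$. Therefore
$$z_j^v(p)-t\le z_j^v(p')-t',\qquad z_j^v(p)+t\ge z_j^v(p')+t',\qquad \pi_u(p)\preceq\pi_u(p'),$$
and $p\in K_v$.

Each node maintains one run for $K_v$, and $Z_v$ is the latest answer of that run. At the root the only coordinate is $t$, so the zone is an interval $(\theta,\infty)$ with $\theta\ge0$.

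\begin{algorithm}[ht]
\caption{Signed elimination on a tree}\label{alg:main}
\begin{algorithmic}[1]
\STATE Take the initial state and compute $t_0$ and $z(t_0)$.
\FOR{all nodes $v$, children first}
\STATE Compute the table of $v$ and $K_v$, and start a run for $K_v$.
\STATE Submit $p_v(t_0)$ and let $Z_v$ be the answer.
\ENDFOR
\WHILE{$\theta:=\inf Z_{\rm root}>0$}
\STATE \textsc{Repair}$({\rm root},\theta)$
\ENDWHILE
\STATE Evaluate the tables from the root downwards at $t=0$.
\RETURN $\tilde z(0)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Repair}$(v,p)$}
\begin{algorithmic}[1]
\STATE Evaluate $z_j^v(p)$ for $j\in X_v\cup B_v$, and $p_u=\pi_u(p)$ for all children $u$.
\STATE For each child $u$ with $p_u\notin Z_u$, call \textsc{Repair}$(u,p_u)$.
\STATE While a guard of a term in $E_v$ holds with equality at the values of line~1, make the corresponding decision.
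\STATE If a call or a decision was made in lines 2--3, recompute the table of $v$ and $K_v$, and start a new run.
\STATE Submit $p$ to the current run and let $Z_v$ be the answer.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{proposition}\label{correct}
All submissions satisfy the hypotheses of Lemma~\ref{zone}. If Algorithm~\ref{alg:main} stops, it returns the solution of \eqref{sep}.
\end{proposition}

\begin{proof}
We show that at each test of the while condition there is a current parameter $t>0$ for which the state is valid, all tables are up to date, and
\begin{equation}\label{inv}
p_v(t)\in Z_v\subseteq K_v\qquad\text{for all }v .
\end{equation}
Note that if the state is valid at $t$, then $z^v(p_v(t))$ is a restriction of $z(t)$, and $\pi_u(p_v(t))=p_u(t)$.

At $t_0$ all guards are strict. Induction from the leaves gives $p_v(t_0)\in K_v$, so the initialization establishes the invariant.

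Assume it holds at $t$, and let $Z_{\rm root}=(\theta,\infty)$. Then $\theta<t$. For $\tau\in(\theta,t]$, descending the tree with $Z_v\subseteq K_v$ shows that $(\tilde z(\tau)|_{B_v},\tau)\in Z_v$ for all $v$. So all guards hold at $(\tilde z(\tau),\tau)$, and by continuity they hold weakly at $\theta$. By Lemma~\ref{valid} the state is valid at $\theta$. If $\theta=0$, the output $\tilde z(0)=z(0)$ solves \eqref{sep}.

Let $\theta>0$. In the ensuing recursion each node is entered at most once. On entry its table still belongs to the state from before the recursion, which is valid at $\theta$. So every call has $p=p_v(\theta)$, and line~1 produces entries of $z(\theta)$. The decisions therefore keep the state valid at $\theta$. A decision at a node triggers line~4 there and at all its ancestors, and no other table is affected by it.

We claim that after \textsc{Repair}$(v,p)$, condition \eqref{inv} holds at $\theta$ throughout the subtree of $v$. For the subtree of a child that is called, this is the induction hypothesis. If a child $u$ is not called, then $p_u(\theta)\in Z_u$ and nothing in its subtree changes, so the claim follows by descending from $u$. After line~3, the guards of $E_v$ are strict at $(z(\theta),\theta)$. Hence $p\in K_v$ after line~4. Either $p$ is the first point of a new run, or $K_v$ is unchanged and $p$ follows the earlier submissions in the order $\preceq$, by \eqref{mono}. So the submission is admissible, and it yields $p\in Z_v\subseteq K_v$. At the root this is the invariant with $t=\theta$.
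\end{proof}

No nondegeneracy assumption was used. Any number of guards may become tight at the same parameter.

\subsection{Effect on runtime}

We first bound the size of the zones. Put $m=k^{d+3}$, and suppose that the zones of the children of $v$ have at most $k^{d+1}$ inequalities each. For a sufficiently large constant $h_0$, the region $K_v$ then has at most $k^{d+2}+O(k)\le m$ inequalities. By Lemma~\ref{zone}, the zone $Z_v$ has $O((k\log k)^d)$ inequalities, which is again at most $k^{d+1}$ if $h_0$ is large enough. By induction these bounds hold for all nodes at all times.

Consequently the initialization of a node costs $k^{O(1)}$ operations. So does a call of \textsc{Repair}, apart from its recursive calls. Line~3 makes at most two decisions per term, since the breakpoints of a term are distinct.

Next we count the calls. \textsc{Repair}$(v,p)$ is invoked only when $p\notin Z_v$. Since $\log m/\log k=d+3$, Lemma~\ref{zone} shows that each run receives at most $\kappa$ points, for a constant $\kappa\ge1$.

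Consider any finite initial part of the execution. Let $r_v$ be the number of completed calls at $v$, and let $q_v$ be the number of breakpoints of the terms in $E_v$. Each run at $v$ other than the first is caused by a decision at $v$ or by a completed call at a child. Hence
$$r_v\le\kappa\Big(1+q_v+\sum_{u\text{ child of }v}r_u\Big).$$
The tree has depth $H$, so $r_v$ is at most $\kappa^{H+1}$ times the sum of $1+q_{v'}$ over the nodes $v'$ in the subtree of $v$. Each node lies in at most $H+1$ subtrees. Thus
$$\sum_vr_v\le(H+1)\,\kappa^{H+1}\cdot O(N).$$
In particular, the algorithm stops. As $H$ and $\log k$ are both $O(\sqrt{\log n})$, its total cost is
$$N\,(H+1)\,\kappa^{H+1}\,k^{O(1)}=N\cdot2^{O(\sqrt{\log n})}.$$
With Proposition~\ref{correct}, this completes the proof of Theorem~\ref{main}. \qed

\begin{remark}
The constants grow quickly with $w$, so the bound is an asymptotic statement. It counts exact operations, and we make no claim about bit lengths or rounding errors. We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be replaced by a power of $\log n$.
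\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

No weaker condition on $L$ alone can replace $\rho(L)<1$ in Theorem~\ref{main}.1, because even uniqueness is lost. Indeed, let $\rho(L)\ge1$. Put $f_{ij}(x)=\ell_{ij}x$ for $x\le0$ and $f_{ij}(x)=\ell_{ij}x/\rho(L)$ for $x\ge0$. Then every nonnegative multiple of a Perron vector solves \eqref{sep} with $\hat c=0$.

By Theorem~\ref{unique}, the second part covers all tridiagonal and Hessenberg matrices for which the AVE is always uniquely solvable. This class is not contained in that of the first part: $S=\frac35\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ has $\|S\|_2<1$ but $\rho(|S|)=6/5$. Without the hypothesis, band structure does not help.

\begin{proposition}
It is NP-hard to decide whether an AVE with rational data and bidiagonal $S$ has a solution.
\end{proposition}

\begin{proof}
Given integers $a_1,\dots,a_n\ge2$ and $T$, it is NP-hard to decide whether some subfamily has product $T$ \cite[Problem SP14]{GJ79}. Put $s_i=(a_i+1)/(a_i-1)$ and consider the bidiagonal system
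\begin{gather*}
z_0=1,\qquad z_i-s_i|z_i|+(s_i+1)|z_{i-1}|=0\quad(i\in[n]),\\
z_{n+1}-|z_n|=-T,\qquad z_{n+2}-2|z_{n+2}|-|z_{n+1}|=0 .
\end{gather*}
Row $i\in[n]$ has exactly the solutions $z_i=-|z_{i-1}|$ and $z_i=a_i|z_{i-1}|$. The last row is solvable if and only if $z_{n+1}=0$, that is, $|z_n|=T$.
\end{proof}

We now turn to (R4). Let
$$S=\frac1{10}\begin{bmatrix}5&4&0\\4&0&4\\0&4&5\end{bmatrix},\qquad
z=\begin{bmatrix}10\\1\\10\end{bmatrix},\qquad
\hat c=z-S|z|=\begin{bmatrix}4.6\\-7\\4.6\end{bmatrix}.$$
Here $S$ is symmetric and tridiagonal with $\|S\|_\infty=0.9$, yet $2\in C_{\max}\cap\Sigma_{\ne}$. This contradicts the fourth case of Theorem~3.1 in the arXiv versions of both \cite{Rad16} and \cite{RR22}. The induction in those papers places a largest entry of $z$ in the second to last position, which a reordering that preserves tridiagonality cannot always achieve. Theorem~\ref{main}.3 yields the correct constant.

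\begin{proposition}
If $|S|$ is symmetric and tridiagonal with $\|S\|_\infty\le3/5$, then $C_{\max}\cap\Sigma_{\ne}=\emptyset$ for all $\hat c$. No larger constant has this property in all dimensions.
\end{proposition}

\begin{proof}
Enlarge the diagonal of $|S|$ to obtain a matrix $P$ with all row sums equal to $3/5$. The rows of $M=(I-P)^{-1}$ sum to $5/2$, so it suffices to show $m_{ii}>5/4$. Put $a_j=p_{j,j+1}$ for $1\le j<n$ and $a_j=0$ otherwise. Since $I-P$ is positive definite, every $y$ with $y_i=1$ satisfies
$$\frac1{m_{ii}}\le y^T(I-P)y=\frac25\sum_jy_j^2+\sum_ja_j(y_j-y_{j+1})^2 .$$
Take $y_j=3^{-|j-i|}$. The first summand is less than $\frac25\cdot\frac54=\frac12$. The second equals $\frac49\sum_{r\ge0}9^{-r}A_r$, where $A_r=a_{i+r}+a_{i-r-1}$. The row sums give $A_0\le\frac35$ and $A_r+A_{r+1}\le\frac65$, and hence $A_0+\dots+A_r\le\frac35(r+1)$. By partial summation, the second summand is at most $\frac49\cdot\frac35\cdot\frac98=\frac3{10}$. Thus $1/m_{ii}<4/5$.

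Conversely, let $3/5<\gamma<1$. Let $P$ have the entries $\gamma/2$ on both off-diagonals and zeros elsewhere, and let $n=2i-1$. The Neumann series of $M$ counts weighted walks on a path. As $i\to\infty$, monotone convergence gives
$$m_{ii}\to\sum_{r\ge0}\binom{2r}{r}\Big(\frac\gamma2\Big)^{2r}=\frac1{\sqrt{1-\gamma^2}},\qquad
(M\one)_i\to\frac1{1-\gamma}.$$
For $\gamma>3/5$ the second limit exceeds twice the first. So for large $n$ the matrix $M$ is not diagonally dominant, and the proof of Theorem~\ref{main}.3 gives a counterexample with $S=P$.
\end{proof}

\begin{remark}
The cost of sorting announced for (R4) can be recovered by weighting the pivot choice. Let $\|S\|_\infty<1$, $\hat c\ne0$ and $r=S\one$. Choose $i$ to maximize
$$t_i=\frac{|\hat c_i|}{1-r_i\sign\hat c_i},$$
and put $t=t_i$. For the AVE, \eqref{hom} reads $z(t)=\hat c+S\max(|z(t)|,t\one)$. Since $|\hat c+tr|\le t\one$, we have $z(t)=\hat c+tr$ and $z_i(t)=t\sign\hat c_i$. Proposition~\ref{path} now gives $\sign z_i=\sign\hat c_i$. By Lemma~\ref{elim}, eliminating $z_i$ preserves the norm bound. For tridiagonal $S$ it also preserves tridiagonality and changes at most two of the numbers $t_j$. With a heap, the total cost is $O(n\log n)$.
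\end{remark}

\end{document}
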